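# Black-box complexity: A short proof that memory size two beats one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storch showed that storing two search points instead of one can reduce black-box complexity from exponential to constant. This note gives a short proof, based on the last step at which the memory held a hint or nothing. On every search space $S$ with $|S|\ge3$ we obtain a class of functions that needs at most three queries with memory size two. With memory size one it needs more than $\frac12\sqrt{|S|-2}$ expected queries, even for randomized algorithms with a step counter. For such algorithms the square root is the largest possible order among all classes that can be solved deterministically with three queries. The same argument gives an exponential lower bound for a second class, which a simple genetic algorithm started at the all-zero string optimizes in quadratic expected time.

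*Keywords:* Analysis of algorithms; Black-box complexity; Memory restriction; Randomized algorithms

## 1. Introduction

Droste, Jansen, and Wegener [4] asked how black-box complexity changes when an optimizer may store only a few of its queries. A single stored element can be very useful. Doerr and Winzen [1] showed that it suffices to optimize OneMax with the optimal order of $n/\log n$ queries.

Storch [5] proved that a second stored element can nevertheless help exponentially. In the formulation of Doerr's survey [2, Section 4.2], there is a class of functions on $\{0,1\}^n$ whose complexity is exponential in $n$ for memory size one and at most three for memory size two. These functions are needles with two hints, and both hints are needed to locate the optimum.

The lower bound requires an argument. An algorithm with one stored element sees both hints when it stores one and queries the other. It can pass on information about them through what it keeps and when. Doerr and Lengler [3] point out a related difficulty for elitist algorithms.

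Storch's approach combines Yao's principle [7] with decision trees that collapse to acyclic graphs. We keep his idea of two hints and replace the graphs by one observation: *from the last time the memory held a hint or nothing, the run can be replayed without access to the function.* A union bound over that time finishes the proof.

Only the opening part of [5] was available to us. We therefore take the statement of its theorem from its introduction and from [2], and we compare with the method set up in its Sections 1.2 and 1.3. The discussion in [2] also quotes a linear lower bound, $(|S|+1)/2$. We do not prove that figure. Theorem 4 shows that, in the model of [5] and for large $S$, it fails for every class that is solved deterministically with three queries.

Section 1.1 fixes the model and Section 1.2 contains the replay argument. Section 2 compares memory sizes zero and one. Section 3 proves the main theorem and shows that its order is optimal. Section 4 treats genetic algorithms. The proof of the main theorem uses only Lemma 1.

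### 1.1. Algorithms with bounded memory

Let $F$ be a finite class of functions $f:S\to\mathbb N=\{0,1,\dots\}$ on a finite set $S$, to be maximized. We use the model of [5].

> **Algorithm 1** (memory size $k$). The population $\mathcal P_0$ is empty. Step $t\ge1$ has two parts.
>
> 1. Using $t$ and $\mathcal P_{t-1}$, choose an offspring $x_t\in S$ and query $f(x_t)$.
> 2. Using $t$, $\mathcal P_{t-1}$ and $(x_t,f(x_t))$, select a multiset $\mathcal P_t\subseteq\mathcal P_{t-1}\cup\{(x_t,f(x_t))\}$ with at most $k$ members.

Both choices may be randomized. The algorithm is *degraded* if $k=0$, *memory-less* if $k=1$, and *memory-restricted* if $1<k<\infty$.

Let $\tau$ be the first step at which an optimum is queried. The *black-box complexity* $T_k(F)$ is the infimum of $\max_{f\in F}\mathrm E[\tau]$ over all algorithms with memory size $k$.

For lower bounds we draw $f$ at random from $F$ and fix all random choices of the algorithm in advance. A bound that holds for every such fixing also holds on average, and the worst $f$ is at least as hard as a random one. This is the easy direction of Yao's principle [7].

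### 1.2. A method for lower bounds

**Lemma 1.** *Let $H\subseteq S$ be a fixed nonempty set, whose elements are called hints. Let $f$ be a random member of $F$ that always has a unique optimum $z\notin H$ and is zero outside $H\cup\{z\}$. Assume that no single hint predicts the optimum:*

$$\Pr[z=\gamma(f(h))]\le\varepsilon\qquad\text{for every }h\in H\text{ and every map }\gamma:\mathbb N\to S.\tag{1}$$

*Then $T_1(F)\ge\frac23r$, where $r=\sqrt{2/((|H|+1)\varepsilon)}$.*

**Proof.** Fix a memory-less algorithm and its random choices. For $s<t$ and a population $P$, let $y(s,t,P)$ be the offspring at step $t$ of the following *replay*, which starts from $\mathcal P_s=P$ and never consults $f$. If an offspring is a hint, leave the population unchanged. Otherwise give the offspring the value $0$ and let the algorithm select.

Suppose that $\tau=t$. Let $s<t$ be the last time at which $\mathcal P_s$ is empty or holds a hint. It exists because $\mathcal P_0=\emptyset$. Each of the steps $s+1,\dots,t-1$ ends with a non-hint in the only memory cell. So in these steps an offspring that is a hint leaves the population unchanged. Any other offspring has value $0$, since it is not $z$. The true run therefore agrees with the replay, and

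$$z=y(s,t,\emptyset)\qquad\text{or}\qquad z=y\bigl(s,t,\{(h,f(h))\}\bigr)\ \text{ for some }h\in H.$$

For fixed $s$, $t$ and $h$, each right-hand side is a function of $f(h)$ alone. By (1), each equation holds with probability at most $\varepsilon$. There is one equation for $s=0$, and there are $|H|+1$ for each of $s=1,\dots,t-1$. Hence

$$\Pr[\tau=t]\le(|H|+1)\bigl(t-\tfrac12\bigr)\varepsilon=(2t-1)/r^2 .$$

Summing gives $\Pr[\tau\le u]\le u^2/r^2$ for all real $u\ge0$. Thus $\mathrm E[\tau]\ge\int_0^r(1-u^2/r^2)\,du=\frac23r$. ∎

## 2. Degraded vs. memory-less algorithms

For completeness we include the separation by one hint, which is also due to Storch [5]. Let $\ell\ge1$, $\mathbb Z_\ell=\{0,\dots,\ell-1\}$ and $S=\mathbb Z_\ell\cup\{\alpha\}$. For $a\in\mathbb Z_\ell$, let $f_a(\alpha)=a$ and $f_a(a)=\ell$, and let $f_a$ be zero elsewhere. These functions form the class $E_\ell$.

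**Theorem 2.** $T_1(E_\ell)\le2$ *and* $T_0(E_\ell)\ge(\ell+1)/2$.

**Proof.** A memory-less algorithm queries and stores $\alpha$, and then queries $a$. The queries of a degraded algorithm do not depend on $f$. For uniform $a$ this gives $\Pr[\tau\le t]\le t/\ell$, so $\mathrm E[\tau]\ge\sum_{t=0}^{\ell-1}(1-t/\ell)=(\ell+1)/2$. ∎

## 3. Memory-less vs. memory-restricted algorithms

We now split the hint into two additive shares, as in the one-time pad. Let $\ell\ge1$ and $S=\mathbb Z_\ell\cup\{\alpha,\beta\}$. The class $F_\ell$ consists of the functions

$$f_{a,b}(x)=\begin{cases}a&\text{if }x=\alpha,\\ b&\text{if }x=\beta,\\ \ell&\text{if }x=(a+b)\bmod\ell,\\ 0&\text{otherwise,}\end{cases}\qquad a,b\in\mathbb Z_\ell .$$

By renaming elements, $S$ can be any set of size $\ell+2$. For $S=\{0,1\}^n$ with $n\ge2$ we take $\ell=2^n-2$.

**Theorem 3 (main theorem).** *A deterministic algorithm with memory size two and no step counter optimizes every function in $F_\ell$ within three queries. In contrast,*

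$$T_1(F_\ell)\ge\sqrt{8\ell/27}>\tfrac12\sqrt\ell .$$

*In particular, on $\{0,1\}^n$ the complexity is at most $3$ for memory size two and $\Omega(2^{n/2})$ for memory size one.*

**Proof.** With an empty population, query and store $\alpha$. With one stored element, query and store $\beta$. With two, query the optimum $z=(a+b)\bmod\ell$.

For the lower bound, choose $a$ and $b$ independently and uniformly. Then $z$ is uniform on $\mathbb Z_\ell$ given $a$, and also given $b$. So Lemma 1 applies with $H=\{\alpha,\beta\}$ and $\varepsilon=1/\ell$. It yields $T_1(F_\ell)\ge\frac23\sqrt{2\ell/3}=\sqrt{8\ell/27}$. ∎

No other design of the hints can improve on the square root.

**Theorem 4.** *Suppose that a deterministic algorithm, with any memory size, optimizes every $f\in F$ within three queries. Then $T_1(F)\le2\lceil\sqrt{|S|}\,\rceil+1$ in the model of Algorithm 1.*

**Proof.** Call the three queries $u,v,w$. Here $u$ is fixed, $v$ is determined by $f(u)$, and $w$ is determined by $f(u)$ and $f(v)$. Put $q=\lceil\sqrt{|S|}\,\rceil$. Split $S\setminus\{u\}$ into at most $q$ ordered blocks $B_1,B_2,\dots$ of size at most $q$. The memory-less algorithm queries and stores $u$ in step 1, and then follows three rules.

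- If $u$ is stored at the start of step $j+1$, query $v$ and compute $w$. Empty the population if $w\in B_j$, and keep $u$ otherwise.
- If the population is empty at the start of step $j+2$, query and store the first element of $B_j$.
- If an element other than $u$ is stored, query and store its successor in its block.

The elements $u$ and $v$ are queried in steps 1 and 2. If $w\ne u$, then $w\in B_j$ for some $j\le q$, and $w$ is queried by step $j+1+q\le2q+1$. ∎

Hence $T_1(F_\ell)=\Theta(\sqrt\ell)$.

## 4. Genetic algorithms

Storch [5] extends his separation to genetic algorithms, using generalizations of the real royal road functions of Storch and Wegener [6]. We do not reprove his results on those particular functions. Instead we apply Lemma 1 to a class of our own. The design, a path leading to two good elements whose crossover is optimal, follows [6].

> **Algorithm 2** (genetic algorithm on $\{0,1\}^n$). Start with two copies of $0^n$. In each step, choose members $x,y$ of the population independently and uniformly. With probability $1/2$, create the offspring by flipping one uniformly chosen bit of $x$. Otherwise take the first $c$ bits from $x$ and the rest from $y$, with $c$ uniform in $\{1,\dots,n-1\}$. The offspring replaces a worst member if it is strictly better than that member and is not already in the population.

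Let $n=4m$ with $m\ge2$. Every $z\in\{01,10\}^{2m}$ consists of $2m$ pairs of bits, each containing a single one. Let $z[i,j]$ agree with $z$ on pairs $i+1,\dots,j$ and be zero elsewhere. Define a path $p_0,\dots,p_{3m}$ by

$$p_i=z[0,i]\quad(0\le i\le m),\qquad p_{m+2i-1}=z[i-1,m+i],\quad p_{m+2i}=z[i,m+i]\quad(1\le i\le m).$$

The path points are distinct, and consecutive ones differ in one bit. The point $p_m$ carries the left half of $z$, and $p_{3m}$ carries the right half. Put

$$g_z(z)=3m+3,\qquad g_z(p_m)=3m+2,\qquad g_z(p_i)=i+1\quad(i\ne m),$$

and let $g_z$ be zero elsewhere. These functions form the class $G_n$.

**Theorem 5.** *For $n=4m\ge8$, Algorithm 2 optimizes every function in $G_n$ within $3n^2+8n+2$ expected queries, whereas $T_1(G_n)=\Omega(2^{n/8}/n)$.*

**Proof.** For the lower bound, choose $z$ uniformly, and let $H$ consist of the path points for all choices of $z$. Each $p_i$ depends on at most $m+1$ pairs of $z$, so $|H|\le(3m+1)2^{m+1}$. Strings in $H$ have at most $m+1<2m$ ones, so $z\notin H$. A hint takes at most $3m+3$ values, and $z$ is uniform over $4^m$ strings. Thus (1) holds with $\varepsilon=(3m+3)4^{-m}$, and Lemma 1 gives $T_1(G_n)=\Omega(2^{m/2}/m)$.

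For the upper bound, consider the run before $z$ is queried. Only path points enter the population, since all other offspring have value $0$.

The point $p_m$ cannot be skipped. Suppose both members lie in $\{p_0,\dots,p_{m-1}\}$. Crossover then yields at most $m-1$ ones. Mutation yields at most $m$ ones, and if it yields exactly $m$, the first pair is nonzero. Each of $p_{m+1},\dots,p_{3m}$ has either $m+1$ ones, or $m$ ones and a zero first pair, so none of them is created. Once $p_m$ has entered, it stays, being the best path point.

Let $J$ be the largest path index in the population. It never decreases. While $J<3m$, each step mutates $p_J$ into $p_{J+1}$ with probability at least $1/(4n)$, and this offspring is accepted. So the population becomes $\{p_m,p_{3m}\}$ within $3m\cdot4n=3n^2$ expected steps. From then on, each step creates $z$ by crossover with $c=n/2$ with probability at least $1/(8n)$. Counting the two initial queries gives the claim. ∎

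## 5. Conclusions

On functions that vanish outside a fixed set of hints and the optimum, each query of a memory-less algorithm is determined by its random choices, two time indices, and at most one hint with its value. This fact alone separates memory sizes one and two exponentially. For classes solved deterministically with three queries, the resulting bound of order $\sqrt{|S|}$ is best possible when a step counter is available.
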